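# Extracting Linear Dynamics from an Imperfect Inverse Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** State representations are often trained by predicting actions. Frandsen and Ge placed a linear multistep action predictor on top of a nonlinear encoder, and proved that zero loss together with an exact rank condition forces linear latent dynamics. We ask what a small positive loss certifies, for a system that is not assumed to have any linear structure. Suppose the system is stationary and has $l$ control inputs. Let $\varepsilon$ bound the square root of the loss plus a mixing term. We show that the learned features can be rounded to the whitened state of an exactly linear system, with error $\mathrm{poly}(l\tau)\,\varepsilon^{1/(3l+3)}$ at horizon $\tau$. No rank condition or spectral gap is needed, and the bound is independent of the encoder's width and of the state dimension. A single linear mode can be extracted with error $O((\varepsilon\log(1/\varepsilon))^{1/(l+1)})$. An explicit family of systems shows that no exponent larger than $1/(l+1)$ is possible.

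## 1 Introduction

Linear systems can be identified and controlled with strong guarantees, so it is attractive to encode rich observations in a way that makes their dynamics linear. Frandsen and Ge (2020) proposed a simple objective for this purpose. It predicts the last action of a trajectory linearly from the earlier actions and the encoded endpoints. Their Theorem 5 says that if the loss is zero, and the row spaces of the learned matrices stop growing, then a projection of the encoder has linear dynamics. The theorem assumes no latent model, so the loss itself serves as a certificate of linearity.

Both of its hypotheses are exact. In their experiments the loss converged to a positive value, and the rank was imposed by truncating a singular value decomposition. This raises the question we study: *how much linearity does a small loss certify?*

The obvious approach is to keep the large singular directions and apply perturbation theory. This requires a gap in the spectrum. With $l$ inputs and horizon $\tau$ there can be $l\tau$ singular values between the noise level $\varepsilon$ and $1$, so the best guaranteed ratio across a gap is about $\varepsilon^{1/(l\tau)}$. That is close to $1$ once $\tau$ is much larger than $\log(1/\varepsilon)$.

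We show that the true exponent is $\Theta(1/l)$. Its order is set by the number of actuators alone. We first prove a rounding theorem, which turns the learned features into an approximately linear representation from which all actions can still be decoded. We then find the exact exponent, $1/(l+1)$, for certifying that some nontrivial linear representation exists. This second problem turns out to be governed by the corona theorem of complex analysis.

Section 2 reviews related work. Section 3 describes the objective and states the results informally. Section 4 gives the guarantees and Section 5 the lower bound. Complete proofs are in the appendix.

## 2 Related Work

**Inverse Models.** The closest result is the zero-loss theorem of Frandsen and Ge (2020). They also give a one-step noise bound inside their hidden subspace model, for which Frandsen, Ge and Lee (2022) add a forward objective. Mhammedi et al. (2020) obtain finite-sample guarantees from action prediction, assuming that the latent dynamics are linear. Lamb et al. (2022) treat finitely many latent states. Toso et al. (2026) show that exact action reconstruction preserves the reachable subspace of a linear system. For a forward objective, Zhang et al. (2026) prove approximate identifiability with a bound that degrades as a spectral gap closes. These later results recover a latent structure that is assumed to exist. We know of no earlier result that derives a linear latent system from a small inverse loss.

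**Linear Realizations.** Shang et al. (2026) characterize the control systems with exact Koopman linear embeddings. The perturbation bounds of Oymak and Ozay (2019) for the Ho–Kalman algorithm depend on the smallest nonzero Hankel singular value. Model reduction (Glover, 1984) and spectral distillation (Galanti et al., 2026) control the *output* of a linear model. We need every *state coordinate* of that model to be readable from the current observation.

**Corona Estimates.** Our single-mode theorem is a reduction to the matrix form of Carleson's (1962) theorem, with the bound of Trent and of Treil and Wick (2005). Lower bounds of order $\delta^{-2}$ in the scalar corona problem are due to Tolokonnikov (1981), and of order $\delta^{-l}$ in the matrix problem to Treil (2004). Our example combines these two effects and realizes them in a control system.

The rounding theorem does not use the corona theorem. It borrows the $\bar\partial$ method of Wolff's proof and the idea of a Frostman shift (see Garnett, 1981), a curvature identity of the kind used by Treil and Wick, and a one-entry anticoncentration argument as in Aizenman and Molchanov (1993). It also uses a sampling identity from Dereziński, Khanna and Mahoney (2020).

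## 3 Inverse Models and Approximately Linear Representations

### 3.1 The Inverse Model

Let $x_t$ be the observation, in an arbitrary measurable space, and let $u_t\in\mathbb R^l$ be the action. The dynamics may be nonlinear and random. For an encoder $\phi$ with values in $\mathbb R^n$, the objective of Frandsen and Ge is

$$
\mathcal L=\frac12\sum_{i=1}^{\tau}\mathbb E\Big\|P\phi(x_i)-L_i\phi(x_0)-\sum_{k=0}^{i-1}T_ku_{i-1-k}\Big\|^2,\qquad T_0=I. \tag{1}
$$

We set $L_0=P$. The parameters are arbitrary and need not minimize (1). For a random vector $X$ we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

### 3.2 Measuring Linearity

A latent state is only defined up to an invertible linear map, and shrinking a coordinate makes its error small at no cost. We therefore measure error in whitened coordinates.

**Definition 1.** A measurable map $\psi$ into $\mathbb C^r$, $r\ge1$, is *$\delta$-linear* if there are complex matrices $A,B$, with $A$ of spectral radius less than $1$, such that the stationary solution of $h_{t+1}=Ah_t+Bu_t$ satisfies

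$$
\mathbb E[h_th_t^*]=I,\qquad \|\psi(x_t)-h_t\|_{\rm rms}\le\delta .
$$

The zero map has error at least $1$. Since $AA^*+BB^*=I$, we have $\|A\|\le1$. Hence an open-loop rollout of $(A,B)$ from $\psi(x_0)$ predicts $\psi(x_i)$ to within $2\delta$ for *every* $i\ge0$. Complex coordinates are allowed, as is usual for oscillating modes. Their real and imaginary parts track a real linear system with the same error, although that real system need not be whitened.

If $B$ has full column rank, a $\delta$-linear map gives loss at most $2\tau\delta^2/\sigma_{\min}(B)^2$. To see this, use $L_i=B^+A^i$ and $T_k=B^+A^kB$, and take real parts. Our results go in the opposite direction.

**Theorem 1 (informal).** *Suppose the loss is about $\varepsilon^2$ and the features decorrelate within the horizon. Then a linear function of $\phi$ is $\mathrm{poly}(l\tau)\,\varepsilon^{1/(3l+3)}$-linear and retains the information needed to predict the actions.*

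**Theorem 2 (informal).** *Under the same conditions, a scalar linear function of $\phi$ is about $\varepsilon^{1/(l+1)}$-linear. This exponent cannot be improved, even by nonlinear functions of the observation.*

## 4 Extracting the Linear Dynamics

We now make these statements precise. We need one assumption.

**Assumption 1 (Stationary Exploration).** The process $(x_t,u_t)_{t\in\mathbb Z}$ is stationary. The actions are i.i.d. with mean zero and identity covariance, and $u_t$ is independent of $(x_s)_{s\le t}$. The features $\phi(x_0)$ are square integrable and centered.

Centering the features can only decrease (1). For Markov dynamics, training may also use another start distribution. If the stationary law has density at most $c$ with respect to it, then $\mathcal L$ is at most $c$ times the training loss.

Let $\rho(a,b)$ be the canonical correlation, that is, the largest correlation between linear functionals of $a$ and $b$. Set

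$$
\rho=\max_{\tau/2<m\le\tau}\rho\big(P\phi(x_m),\phi(x_0)\big),
$$

and let $\varepsilon$ be any positive number with

$$
\varepsilon\ \ge\ \sqrt{\mathcal L}+\sqrt{l\tau}\,\rho. \tag{2}
$$

If the maximal correlation between $x_0$ and $x_m$ decays geometrically, then $\rho$ is exponentially small in $\tau$ for every encoder.

Some term of this kind is necessary. Take one Gaussian input, let $\chi(u)=(u^2-1)/\sqrt2$, and let

$$
\phi(x_t)=x_t=\big(u_{t-1}+\chi(u_{t-1-\tau}),\ \chi(u_{t-1}),\dots,\chi(u_{t-\tau})\big).
$$

If $P$ selects the first coordinate, the loss can be made zero, because the nonlinearity arrives only after the horizon. Yet the variables $\chi(u_t)$ are orthogonal to all linear functions of the actions, so no $Q\phi$ is $\delta$-linear with $\delta<1/\sqrt2$.

### 4.1 Rounding the Representation

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 and (2) hold, and*

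$$
\delta:=C\,(l\tau)^4\,\varepsilon^{1/(3l+3)}<1 .
$$

*Then there is $Q\in\mathbb C^{r\times n}$, with $1\le r\le l\tau$, such that $\psi=Q\phi$ is $\delta$-linear. Moreover, there are matrices $C_i$ with*

$$
\|L_i\phi(x_0)-C_i\psi(x_0)\|_{\rm rms}\le\delta\,\|P\phi(x_0)\|_{\rm rms}\qquad(0\le i\le\tau/2).
$$

The second conclusion says that $\psi$ retains what the inverse model uses. In particular, for $\tau\ge2$ all $l$ actions remain decodable:

$$
\|C_0\psi(x_1)-C_1\psi(x_0)-u_0\|_{\rm rms}\le\sqrt{2\mathcal L}+2\delta\|P\phi(x_0)\|_{\rm rms}.
$$

The idea is as follows. Small loss makes each $L_i\phi$ close to a linear filter of past actions, and these filters form a Hankel matrix. An exact linear system corresponds to a space of filters invariant under the backward shift. The full range of the Hankel matrix is invariant, but its weak directions cannot be read from $\phi$. Its leading singular space can be read from $\phi$, but need not be invariant.

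We build a different space. After a small random perturbation, we write the learned filters as integrals of exponential filters whose total decoding error is small. Determinantal sampling then selects a well-conditioned set of these exponentials. Their span is automatically invariant.

### 4.2 Extracting a Single Mode

If we ask only for some nontrivial linear representation, the exponent improves and the polynomial prefactor disappears.

**Theorem 4.** *Suppose Assumption 1 and (2) hold with $\varepsilon\le1/20$. Then there is $Q\in\mathbb C^{1\times n}$ such that $Q\phi$ is $\delta$-linear with*

$$
\delta=27\,\big(\varepsilon\log(1/\varepsilon)\big)^{1/(l+1)} .
$$

Frandsen and Ge asked whether a better architecture could drive their objective to zero. For mixing systems, Theorem 4 gives an obstruction that applies to all architectures. Let $\delta_*$ be the infimum of $\|h-\mathbb E[h\mid x_0]\|_{\rm rms}$ over unit-variance sums $h=\sum_{j\ge0}\lambda^jv^\top u_{-1-j}$ with $|\lambda|<1$. This number depends only on the system. If any encoder satisfies (2) with $\varepsilon\le1/20$, then $\varepsilon\log(1/\varepsilon)\ge(\delta_*/27)^{l+1}$.

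## 5 Dependence on the Number of Inputs

**Theorem 5.** *Let $l\ge1$, $0<\theta\le1/2$ and $\tau\ge4l^2\lceil\log_2(2/\theta)\rceil$. There are a system with $l$ inputs, an encoder, and parameters satisfying Assumption 1 with*

$$
\rho=0,\qquad \mathcal L\le2l\tau\,\theta^{2l+2},
$$

*such that no measurable function of the observation is $\delta$-linear for any $\delta<\theta/(50\,l^{5/2})$.*

Fix $l$, take the smallest allowed $\tau$, and let $\theta\to0$. Then we may take $\varepsilon=O(\theta^{l+1}\sqrt{\log(1/\theta)})$. So the exponent in Theorem 4 is optimal, even if a factor polynomial in $\tau$ is allowed, and the exponent in Theorem 3 is optimal within a factor of $3$. With $\theta=1/2$, the loss is exponentially small in $l$, while every representation has at least inverse-polynomial error.

The system is a shift register with very weak process noise. The noise nearly cancels in the features used by the inverse model, but it corrupts every exponential filter of the actions. The dynamics can be made deterministic by storing the future noise in the state.

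## 6 Conclusion and Future Work

For stationary mixing systems, the inverse model objective is a robust test of linear latent dynamics, with an exponent determined up to a constant by the number of inputs. Several questions remain. The best exponent in Theorem 3 lies between $1/(3l+3)$ and $1/(l+1)$, and we have not determined it. Can the factor $(l\tau)^4$, which we did not optimize, be made independent of $\tau$? Our results concern the population loss under stationary exploration. Is there an analogue for unstable systems, which the zero-loss theorem does cover?

## A Deferred Proofs from Section 4

Throughout, $\lesssim$ hides absolute constants, unmarked matrix norms are operator norms, and $\sigma_j$ is the $j$-th largest singular value. We assume $\varepsilon\le1/20$, which in Theorem 3 follows by taking $C$ large. We set $\nu=6\varepsilon$.

### A.1 Reduction to a Hankel Operator

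Let $\mathcal H$ be the Hardy space of series $f=\sum_{j\ge0}f_jz^j$ with $f_j\in\mathbb C^l$ and $\|f\|^2=\sum_j\|f_j\|^2<\infty$. It is a subspace of $L^2$ of the unit circle, and $[\,\cdot\,]_+$ denotes projection onto nonnegative frequencies. Let $S$ be multiplication by $z$, and let $\mathcal H_m$ be the polynomials of degree less than $m$. We write $\Pi_K$ for the orthogonal projection onto a subspace $K$.

Define $U_t(f)=\sum_jf_j^\top u_{t-1-j}$. Then

$$
\mathbb E\big[U_t(f)\overline{U_t(g)}\big]=\langle f,g\rangle,\qquad U_{t+1}(f)=f_0^\top u_t+U_t(S^*f). \tag{3}
$$

A *mode* is a function $k_\lambda v$, where $k_\lambda=1/(1-\bar\lambda z)$, $|\lambda|<1$ and $v\in\mathbb C^l$. It satisfies $S^*k_\lambda v=\bar\lambda k_\lambda v$ and has norm $\|v\|/\sqrt{1-|\lambda|^2}$. For every matrix polynomial $G$,

$$
[G^*k_\lambda v]_+=k_\lambda\,G(\lambda)^*v. \tag{4}
$$

**Lemma 1.** *There are an integer $m\in(\tau/2,\tau]$, a number $1\le\alpha\le2\sqrt\tau\,\|P\phi(x_0)\|_{\rm rms}$, and an operator $\Gamma$ on $\mathcal H$ with the following properties. The operator has norm $1$, vanishes on $z^m\mathcal H$, has range in $\mathcal H_m$, and satisfies $S^*\Gamma=\Gamma S$. For every $p\in\mathcal H$, the feature $\psi_p=\alpha^{-1}\sum_{i<m}p_i^\top L_i\phi$ satisfies*

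$$
\|\psi_p(x_0)-U_0(\Gamma p)\|_{\rm rms}\le\nu\|p\|. \tag{5}
$$

*Proof.* Let $\Delta_i$ be the $i$-th residual in (1), with $\Delta_0=0$. Since $\sum_i\|\Delta_i\|_{\rm rms}^2=2\mathcal L$, some $m\in(\tau/2,\tau]$ has $\sqrt m\|\Delta_m\|_{\rm rms}\le2\sqrt{\mathcal L}$. Put

$$
w_t=P\phi(x_t)-\sum_{k<m}T_ku_{t-1-k},\qquad s^2=\sum_{k<m}\|T_k\|_F^2\ge1 .
$$

Project each coordinate of $w_m=L_m\phi(x_0)+\Delta_m$ onto the span of the coordinates of $\phi(x_0)$. The actions $u_0,\dots,u_{m-1}$ are orthogonal to this span, so the projection has norm at most $\rho\|P\phi(x_0)\|_{\rm rms}$. The remainder has norm at most $\|\Delta_m\|_{\rm rms}$. Using stationarity, $\|P\phi(x_0)\|_{\rm rms}\le s+\|w_0\|_{\rm rms}$ and $\rho\le1/2$, we get

$$
\sqrt m\,\|w_0\|_{\rm rms}\le2\sqrt\tau\rho s+4\sqrt{\mathcal L}. \tag{6}
$$

In particular $\|w_0\|_{\rm rms}\le4\varepsilon s\le s/2$, so $s\le2\|P\phi(x_0)\|_{\rm rms}$.

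Define $(\Gamma p)_j=\alpha^{-1}\sum_{i:\,i+j<m}T_{i+j}^\top p_i$, with $\alpha$ chosen so that $\|\Gamma\|=1$. The algebraic properties of $\Gamma$ are immediate. The first block column gives $\alpha\ge s/\sqrt l\ge1$, and the Frobenius norm gives $\alpha\le\sqrt m\,s$.

For $0\le i<m$,

$$
L_i\phi(x_0)-\sum_{j:\,i+j<m}T_{i+j}u_{-1-j}=w_i-\Delta_i .
$$

By (6), the stack of these $m$ errors has rms norm at most $2\sqrt\tau\rho s+(4+\sqrt2)\sqrt{\mathcal L}\le6\varepsilon\alpha$. Cauchy–Schwarz gives (5). ∎

The cost of reading a filter $f$ from the features is measured by

$$
\|f\|_M^2:=\min_p\big(\|f-\Gamma p\|^2+\nu^2\|p\|^2\big)=\langle Mf,f\rangle,\qquad M=\nu^2(\nu^2I+\Gamma\Gamma^*)^{-1}.
$$

Note that $\|f\|_M\le\|f\|$, with equality on $z^m\mathcal H$, and that $\|\Gamma p\|_M\le\nu\|p\|$.

**Lemma 2.** *Let $K\ne0$ be spanned by finitely many modes, with orthonormal basis $f^{(1)},\dots,f^{(r)}$. Then some $Q\phi$ is $\sqrt{2\operatorname{tr}(M\Pi_K)}$-linear, with $h_t=(U_t(f^{(a)}))_{a\le r}$.*

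*Proof.* The space $K$ is $S^*$-invariant, and the eigenvalues of $S^*|_K$ lie in the open disc. By (3), $h_t$ is the stationary state of a stable linear system and has identity covariance. Let $p$ attain the minimum defining $\|f^{(a)}\|_M$. By (5),

$$
\|\psi_p(x_0)-U_0(f^{(a)})\|_{\rm rms}\le\nu\|p\|+\|f^{(a)}-\Gamma p\|\le\sqrt2\,\|f^{(a)}\|_M .
$$

Use these features as the coordinates of $Q\phi$. ∎

**Lemma 3.** *There is a matrix polynomial $G$ with $l$ rows and degree at most $m$ such that $GG^*=I$ on the unit circle and $\|f\|_M=\|[G^*f]_+\|$ for all $f\in\mathcal H$.*

*Proof.* Replacing $p$ by $Sp$ shows that $\|S^*f\|_M\le\|f\|_M$. Hence $D=M-SMS^*$ is positive semidefinite. It vanishes on $z^{m+1}\mathcal H$, so $\langle Df,f\rangle=\sum_a|\langle f,g_a\rangle|^2$ for finitely many $g_a\in\mathcal H_{m+1}$. Let $G$ have columns $g_a$. Since $S^{*k}f\to0$, telescoping gives

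$$
\|f\|_M^2=\sum_{k\ge0}\sum_a|\langle f,z^kg_a\rangle|^2=\|[G^*f]_+\|^2 .
$$

For $f\in z^m\mathcal H$ the function $G^*f$ is analytic, so $\|G^*f\|_{L^2}=\|f\|$. Multiplying by powers of $\bar z$ extends this identity to all trigonometric polynomials. Thus $GG^*=I$ on the circle. ∎

### A.2 Extracting a Single Mode

We use Theorem 0.1 of Treil and Wick (2005) with $p=2$, a case obtained earlier by Trent with a different constant.

> Let $G$ be a bounded analytic matrix function with $l$ rows. Suppose $\gamma^2I\preceq GG^*\preceq I$ in the disc, where $0<\gamma^2\le1/e$. Then for every $g\in\mathcal H$, the equation $Gy=g$ has an analytic solution with
> $$\|y\|_{L^2}\le\big(8.4\,\gamma^{-l-1}\log\gamma^{-2l}+\gamma^{-1}\big)\|g\|.$$

*Proof of Theorem 4.* Take $G$ from Lemma 3. The maximum principle gives $GG^*\preceq I$ in the disc. Define $\gamma$ by $\gamma^{l+1}=21\nu\log(1/\nu)$, and note that $\gamma^{l+1}\ge\nu$. We claim that some unit mode $f$ has $\|f\|_M\le\sqrt e\,\gamma$. This is trivial if $\gamma^2>1/e$.

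Otherwise, suppose the claim fails. By (4), $GG^*\succeq\gamma^2I$ in the disc. Choose $g=\Gamma p$ with $\|g\|=\|p\|=1$. The quoted theorem gives $Gy=g$ with

$$
\|y\|\le19\,l\,\gamma^{-l-1}\log(1/\gamma)\le19\,\gamma^{-l-1}\log(1/\nu)<1/\nu .
$$

But $1=\langle Gy,g\rangle=\langle y,[G^*g]_+\rangle\le\nu\|y\|$, a contradiction.

Lemma 2 with $K=\mathbb Cf$ now gives error at most $\sqrt{2e}\,\gamma$. The theorem follows since $\sqrt{2e}\cdot126^{1/(l+1)}<27$. ∎

### A.3 Rounding the Representation

The first lemma selects a good subspace from a cheap decomposition.

**Lemma 4.** *Let $\tilde M\succeq0$ be a bounded operator, with seminorm $\|\cdot\|_{\tilde M}$. For $i=1,\dots,N$, let $g_i=\sum_ja_{ij}$ be a finite sum with $\sum_j\|a_{ij}\|_{\tilde M}<R$. Then some subset of the $a_{ij}$ spans a space $K$ with*

$$
\operatorname{tr}(\tilde M\Pi_K)+\sum_i\|g_i-\Pi_Kg_i\|^2\le2NR .
$$

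*Proof.* Choose weights $w_{ij}>\|a_{ij}\|_{\tilde M}$ with $\sum_jw_{ij}\le R$. Put $c_{ij}=a_{ij}/\sqrt{w_{ij}}$ and $\Sigma=\sum c_{ij}c_{ij}^*$. Then $\operatorname{tr}(\tilde M\Sigma)\le NR$. Cauchy–Schwarz gives $|\langle g_i,x\rangle|^2\le R\langle\Sigma x,x\rangle$ for all $x$. Taking $x=(I+\Sigma)^{-1}g_i$ yields $\langle(I+\Sigma)^{-1}g_i,g_i\rangle\le R$.

Sample a subset of the $c_{ij}$ with probability proportional to its Gram determinant, and let $K$ be its span. By Cauchy–Binet, the normalizing constant is $\det(I+\Sigma)$. Appending a vector $f$ multiplies a Gram determinant by $\|f-\Pi_Kf\|^2$. Therefore, as in Dereziński et al. (2020),

$$
\mathbb E\|f-\Pi_Kf\|^2=\frac{\det(I+\Sigma+ff^*)-\det(I+\Sigma)}{\det(I+\Sigma)}=\langle(I+\Sigma)^{-1}f,f\rangle .
$$

Hence $\mathbb E\,\Pi_K=\Sigma(I+\Sigma)^{-1}\preceq\Sigma$. Each of the two terms in the claim has expectation at most $NR$. ∎

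The next lemma is the main step. Set

$$
N=lm,\qquad\eta=\nu^{1/(3l+2)},\qquad\omega=N^6\eta^2\sqrt{\log(e/\eta)} .
$$

**Lemma 5.** *If $\omega$ is below a small absolute constant, there is a space $K$ spanned by modes with $\dim K\le N$ and*

$$
\operatorname{tr}(M\Pi_K)+\|(I-\Pi_K)\Gamma\|_F^2\lesssim\omega .
$$

*Proof.* We may assume $\eta\le1/4$.

**Step 1: a matrix of approximate rank $l$.** Let $F(z)$ be the $l\times N$ matrix whose columns are the images under $\Gamma$ of the standard basis of $\mathcal H_m$. Let $E=[G^*F]_+$. For a unit vector $p\in\mathbb C^N$, the polynomials $Fp$ and $Ep$ have degree less than $m$, and their norms are at most $1$ and $\nu$ respectively. So $\|F\|\le\sqrt m$ and $\|E\|\le\sqrt m\,\nu$ on the circle.

The function $F^*G-E^*$ has only the frequencies $1,\dots,m$. Thus there is a matrix polynomial $b$ of degree less than $m$ with

$$
b=\bar zF^*G-\bar zE^*\quad\text{on the circle}, \tag{7}
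$$

and $\|b\|\le2\sqrt m$ on the closed disc. Put

$$
a=\frac{\eta}{2N},\qquad Z=\begin{bmatrix}G\\ ab\end{bmatrix},\qquad\beta=2\eta^3 .
$$

On the circle $\|Z\|\le2$, and by (7), $Z$ is within $a\sqrt m\,\nu\le\eta^{3l+3}$ of a matrix of rank $l$. So the exterior power $\wedge^{l+1}Z$ has norm at most $2^l\eta^{3l+3}$ there. This exterior power is a matrix polynomial, so the bound extends to the disc. Hence

$$
\sigma_{l+1}(Z(\lambda))\le\beta\qquad(|\lambda|\le1). \tag{8}
$$

**Step 2: a random perturbation.** Let $\Xi$ be an $l\times N$ matrix with independent entries uniform on the unit disc, so that $\|\Xi\|\le\sqrt{lN}\le N$. Define

$$
\tilde G=G+a\,\Xi b,\qquad H=\tilde G\tilde G^*+\beta^2I,\qquad J=I-\tilde G^*H^{-1}\tilde G=\beta^2(\tilde G^*\tilde G+\beta^2I)^{-1}.
$$

Then $\|\tilde G-G\|\le\eta$ on the closed disc. Also $0\preceq J\preceq I$, $\|\tilde GJ^{1/2}\|\le\beta$ and $\|H^{-1/2}\tilde G\|\le1$. We show that $W=\|bJ^{1/2}\|$ is small on average.

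Fix $\lambda$ in the disc. By (8), $Z=VY+Z_0$, where $V$ has $l$ orthonormal columns and $\|Z_0\|\le\beta$. These matrices do not depend on $\Xi$. Let $V_1$ be the first $l$ rows of $V$ and $V_2$ the remaining rows.

The polynomial $\det(V_1+\Xi V_2)$ in the entries of $\Xi$ is not identically zero. Indeed, a generic $l\times(l+N)$ matrix has both an invertible first block and an invertible product with $V$. So $X=V_2(V_1+\Xi V_2)^{-1}$ exists almost surely. Eliminating $Y$ from $\tilde G=[I\ \ \Xi]Z$ and $ab=[0\ \ I]Z$ gives

$$
ab=X\tilde G-X[I\ \ \Xi]Z_0+[0\ \ I]Z_0 .
$$

Multiplying by $J^{1/2}$ and using $\beta/a=4N\eta^2$, we obtain $W\le4N\eta^2(1+3N\|X\|)$.

The entry $X_{ij}$ is the logarithmic derivative of $\det(V_1+\Xi V_2)$ with respect to $\Xi_{ji}$, and the determinant is affine in $\Xi_{ji}$. Given the other entries, $X_{ij}$ is therefore either $0$ or $1/(\Xi_{ji}-\zeta)$ for a fixed $\zeta$. Thus $\Pr(|X_{ij}|>t)\le t^{-2}$. A union bound gives $\Pr(\|X\|>N^2t)\le t^{-2}$, and so

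$$
\Pr(W>16N^4\eta^2t)\le t^{-2}\qquad(t\ge1).
$$

Since $W\le2\sqrt m$, this probability vanishes for $t\ge\eta^{-2}$. Integrating the tail gives $\mathbb EW^2\lesssim N^8\eta^4\log(e/\eta)$.

Let $d\mu=\pi^{-1}(1-|\lambda|^2)^{-1/2}\,d^2\lambda$ on the disc, where $d^2\lambda$ is area measure. Its total mass is $2$. By Fubini's theorem we can fix $\Xi$ so that

$$
\int W^2\,d\mu\lesssim N^8\eta^4\log(e/\eta). \tag{9}
$$

**Step 3: a curvature bound.** Let $\tilde G'$ be the complex derivative. Differentiating $\partial\log\det H=\operatorname{tr}(H^{-1}\tilde G'\tilde G^*)$ gives

$$
\kappa:=\bar\partial\partial\log\det H=\operatorname{tr}(H^{-1}\tilde G'J\tilde G'^*)=\|J^{1/2}\tilde G'^*H^{-1/2}\|_F^2 .
$$

So $\log\det H$ is subharmonic on $\mathbb C$, with Laplacian $4\kappa$. It is at most $2N\log|\lambda|+O(1)$ at infinity. Jensen's formula then gives $\int_{\mathbb C}\kappa\,d^2\lambda\le\pi N$.

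On the circle $\sigma_l(\tilde G)\ge3/4$, and Bernstein's inequality gives $\|\tilde G'\|\le2m$ on the closed disc. On the annulus $1-1/(8m)\le|\lambda|<1$ we therefore have $\sigma_l(\tilde G)\ge1/2$ and $\kappa\le16\,lm^2$. This annulus has $\mu$-measure $O(m^{-1/2})$, and on the rest of the disc the density of $\mu$ is $O(\sqrt m)$. Hence

$$
\int\kappa\,d\mu\lesssim lm^{3/2}\le N^2. \tag{10}
$$

**Step 4: decomposition into modes.** Consider the smooth $N\times l$ function $\Phi=b\tilde G^*H^{-1}$. Since $b$ and $\tilde G$ are analytic, $\bar\partial\Phi=bJ\tilde G'^*H^{-1}$. Thus

$$
(\bar\partial\Phi)\tilde G=(bJ^{1/2})\,(J^{1/2}\tilde G'^*H^{-1/2})\,(H^{-1/2}\tilde G)
$$

has norm at most $W\sqrt\kappa$. By (9), (10) and Cauchy–Schwarz,

$$
R:=\int\|(\bar\partial\Phi)\tilde G\|\,d\mu\lesssim N^5\eta^2\sqrt{\log(e/\eta)}. \tag{11}
$$

On the circle $GG^*=I$, so $\|\tilde G^*H^{-1}-G^*\|\lesssim\eta$. With (7) this gives $\|\Phi-\bar zF^*\|\lesssim\sqrt m\,\eta$ there. Let $\tilde F=[\bar z\Phi^*]_+$. Since these matrices have $l$ rows,

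$$
\sum_{i=1}^N\|Fe_i-\tilde Fe_i\|^2\lesssim lm\,\eta^2=N\eta^2. \tag{12}
$$

By Green's formula, the $j$-th coefficient of $\tilde F$ satisfies

$$
\tilde F_j^*=\frac1{2\pi i}\oint z^j\Phi\,dz=\frac1\pi\int_{|\lambda|<1}\lambda^j\,\bar\partial\Phi\;d^2\lambda .
$$

Consequently each column is an integral of modes, absolutely convergent in $\mathcal H$:

$$
\tilde Fe_i=\frac1\pi\int_{|\lambda|<1}k_\lambda\,(\bar\partial\Phi(\lambda))^*e_i\;d^2\lambda. \tag{13}
$$

**Step 5: selection.** Define $\|f\|_{\tilde M}=\|[\tilde G^*f]_+\|$. By (4), replacing the integrand in (13) by its $\tilde M$-seminorm gives a value at most $R$.

Restrict (13) to a slightly smaller disc and take fine Riemann sums. This gives finite sums of modes $g_i$ with $\|g_i-\tilde Fe_i\|\le\eta$, whose terms have total $\tilde M$-seminorm less than $R+\eta^2$. Lemma 4, together with (11) and (12), gives a space $K$ spanned by modes with

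$$
\operatorname{tr}(\tilde M\Pi_K)+\|(I-\Pi_K)\Gamma\|_F^2\lesssim N(R+\eta^2)\lesssim\omega .
$$

Finally, $\|f\|_M\le\|f\|_{\tilde M}+\eta\|f\|$. For small $\omega$ this shows that $\|f\|_M<\|f\|$ for all nonzero $f\in K$. So $K\cap z^m\mathcal H=0$, and $\dim K\le N$. Therefore $\operatorname{tr}(M\Pi_K)\le2\operatorname{tr}(\tilde M\Pi_K)+2N\eta^2\lesssim\omega$. ∎

*Proof of Theorem 3.* Since $\sqrt{\log(e/\eta)}\lesssim l\,\eta^{-2/(3l+3)}$, we have

$$
\sqrt\omega\lesssim(l\tau)^{7/2}\varepsilon^{1/(3l+3)} .
$$

For large $C$, the hypothesis $\delta<1$ makes $\omega$ small enough for Lemma 5. The resulting space $K$ is nonzero because $\|\Gamma\|=1$. Lemma 2 gives an $O(\sqrt\omega)$-linear map $\psi=Q\phi$ of dimension $r\le N\le l\tau$.

Let $i\le\tau/2$, so that $i<m$. Each coordinate of $L_i\phi/\alpha$ equals $\psi_p$ for a unit vector $p$. We have $U_0(\Pi_K\Gamma p)=c^\top h_0$ for some $c$ with $\|c\|\le1$. By (5),

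$$
\|\psi_p(x_0)-c^\top\psi(x_0)\|_{\rm rms}\le\nu+\|(I-\Pi_K)\Gamma p\|+\|\psi(x_0)-h_0\|_{\rm rms}\lesssim\sqrt\omega .
$$

Stack the $l$ rows $\alpha c^\top$ to form $C_i$. The total error is $O(\alpha\sqrt{l\omega})$, which is $O(\sqrt{l\tau\omega})\,\|P\phi(x_0)\|_{\rm rms}$ by Lemma 1. ∎

## B Deferred Proof from Section 5

For a matrix polynomial $\Lambda(\lambda)=\sum_k\Lambda^{(k)}\lambda^k$, write $\Lambda(S^*)f=\sum_k\Lambda^{(k)}S^{*k}f=[\Lambda(\bar z)f]_+$. This operator commutes with $S^*$, has norm at most $\max_{|\lambda|\le1}\|\Lambda(\lambda)\|$, and maps $k_\lambda v$ to $k_\lambda\Lambda(\bar\lambda)v$. Put $s=\lceil\log_2(2/\theta)\rceil$ and $d=2l^2s$.

**Lemma 6.** *There are a real $(l+1)\times l$ matrix polynomial $\Lambda$ and real polynomials $f^{(1)},\dots,f^{(l)}\in\mathcal H_d$ such that, for all $|\lambda|\le1$ and all $j$,*

$$
\sigma_l(\Lambda(\lambda))\ge\frac{\theta}{8l^2},\qquad\|\Lambda(\lambda)\|\le6\sqrt l,\qquad f^{(j)}(0)=e_j,\qquad\|\Lambda(S^*)f^{(j)}\|\le2\theta^{l+1}.
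$$

*Proof.* For $v\in\mathbb C^l$, put $\hat v_1=\lambda v_1$, $\hat v_j=v_j$ for $j\ge2$, and $v_{l+1}=0$. Let $\Lambda_0(\lambda)v$ have the $l+1$ entries

$$
(\lambda^s-\theta)v_1,\qquad \theta\hat v_j-\lambda^sv_{j+1}\quad(1\le j\le l).
$$

Then $\|\Lambda_0(\lambda)\|\le3$. For a lower bound, let $c=\|\Lambda_0(\lambda)v\|/\theta$ and $t=|\lambda|^s/\theta$. We have $|t-1|\,|v_1|\le c$ and $\big||\hat v_j|-t|v_{j+1}|\big|\le c$. There are two cases.

- Suppose $t\ge1+1/(2l)$. Then $|v_1|\le2lc$ and $|v_{j+1}|\le|v_j|+c$, so every $|v_j|\le3lc$.
- Suppose $t<1+1/(2l)$. Backward induction gives $|\hat v_j|\le c(1+t+\dots+t^{l-1})\le2lc$ for all $j$. If $t\ge1/2$, then $|\lambda|\ge1/2$ by the choice of $s$, so $|v_1|\le4lc$. If $t<1/2$, then $|v_1|\le2c$.

Thus $\sigma_l(\Lambda_0(\lambda))\ge\theta/(4l^{3/2})$.

Next, let $y\in\mathcal H$ have the coordinate functions

$$
y^1=\sum_{k=0}^l\theta^kz^{sk},\qquad y^j=(\theta z^s)^{j-1}S^*y^1\quad(2\le j\le l).
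$$

Then $y(0)=e_1$ and $\deg y\le s(2l-1)$. The first entry of $\Lambda_0(S^*)y$ is $-\theta^{l+1}z^{sl}$. The last entry has norm $\theta^l\|S^*y^1\|\le\sqrt{4/3}\,\theta^{l+1}$, and the others vanish. So $\|\Lambda_0(S^*)y\|\le2\theta^{l+1}$.

This handles one action. To obtain all $l$, define

$$
\Omega(\lambda)v=v+v_1\sum_{j=2}^l\lambda^{j-1}e_j,\qquad\Lambda(\lambda)=\Lambda_0(\lambda^l)\,\Omega(\lambda)^{-1}.
$$

The inverse of $\Omega$ is obtained by changing the sign of the sum. Both matrices have norm at most $2\sqrt l$, which gives the two bounds on $\Lambda$.

Let $g=z^{l-1}y(z^l)\in\mathcal H_d$ and $f^{(j)}=S^{*(l-j)}\Omega(S^*)g$. The only nonzero coefficient of $g$ of index at most $2l-2$ is $g_{l-1}=e_1$. It follows that $f^{(j)}(0)=e_j$. Finally,

$$
\|\Lambda(S^*)f^{(j)}\|\le\|\Lambda_0(S^{*l})g\|=\|\Lambda_0(S^*)y\|\le2\theta^{l+1}.\qquad∎
$$

*Proof of Theorem 5.* Let $u_t\in\mathbb R^l$ and $\xi_t\in\mathbb R^{l+1}$ be independent standard Gaussian vectors. Define

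$$
Y_t(f)=U_t(f)+\sum_{k\ge0}(\Lambda(S^*)f)_k^\top\xi_{t-1-k},\qquad x_t=\big(Y_t(S^{*i}f^{(j)})\big)_{0\le i<d,\ 1\le j\le l}.
$$

As in (3),

$$
Y_{t+1}(f)=f_0^\top u_t+(\Lambda(S^*)f)_0^\top\xi_t+Y_t(S^*f). \tag{14}
$$

So $x_t$ is the stationary state of a noisy shift register.

Let $\phi$ be the identity. Let $L_i$ select the $i$-th block of $x$, with $L_i=0$ for $i\ge d$. Let $T_k$ have rows $(f^{(j)}_k)^\top$, so that $T_0=I$. By (14), the $j$-th coordinate of the $i$-th residual in (1) is

$$
\sum_{k<i}(\Lambda(S^*)f^{(j)})_k^\top\xi_{i-1-k},
$$

which has variance at most $4\theta^{2l+2}$. Hence $\mathcal L\le2l\tau\theta^{2l+2}$. For $m>\tau/2\ge d$, the states $x_m$ and $x_0$ are independent, so $\rho=0$.

Now suppose a measurable map $\psi$ is $\delta$-linear, with system $(A,B)$ and state $h_t$. Let $c$ be a unit left eigenvector of $A$. Then $c^*h_0=U_0(g)$ for a unit mode $g$, and $c^*\psi(x_0)$ estimates this variable to within $\delta$.

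All variables are jointly Gaussian, so the best measurable estimate $\mathbb E[U_0(g)\mid x_0]$ is linear in $x_0$. It therefore equals $Y_0(f)$ for some $f\in\mathcal H$, and

$$
\delta^2\ge\|g-f\|^2+\|\Lambda(S^*)f\|^2 .
$$

Since $g$ is a unit mode, Lemma 6 and Cauchy–Schwarz give

$$
\frac{\theta}{8l^2}\le\|\Lambda(S^*)g\|\le6\sqrt l\,\|g-f\|+\|\Lambda(S^*)f\|\le\sqrt{37l}\;\delta .
$$

Hence $\delta\ge\theta/(50\,l^{5/2})$.

To make the dynamics deterministic, append $(\xi_t,\xi_{t+1},\dots)$ to $x_t$ and let $\phi$ ignore it. Assumption 1 still holds. At time $0$, the appended sequence is independent of the original state and the past actions, so the conditional expectation above is unchanged. ∎
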